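\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sL}{\mathscr{L}^2_{\mathbb{F}}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sM}{\mathscr{M}^2}
\newcommand{\cU}{\mathcal{U}_{ad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pr}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title{A Short Proof of the Maximum Principle for Neutral Stochastic Functional Differential Systems}
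\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Wei's maximum principle for neutral stochastic functional differential equations with a Lagrange cost. The hypotheses are Wei's: a convex control set, $C^1$ coefficients with bounded derivatives, a contractive neutral term free of the control, and path derivatives that have densities with respect to fixed measures. The adjoint is a one-parameter process, given by a Neumann series and paired directly with the nonlinear state equation. No variational equation and no theory of backward equations is used. Every square-integrable M-solution of Wei's Volterra adjoint equation yields the same optimality condition. Such a solution is unique, and it exists under a further bound on the densities. An example shows that it need not exist without that bound.
\end{abstract}

\section{Introduction}

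Fix a horizon $T>0$ and a delay $\delta\ge0$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\sF,\bP)$, and let $\bF=(\sF_t)$ be its augmented filtration, with $\sF_t=\sF_0$ for $t<0$. We study the minimization of
$$J(u)=E\int_0^T l(t,X^t,u(t))\,dt$$
over controls with values in a convex set, when the state solves the neutral stochastic functional differential equation (NSFDE)
\begin{equation}\label{state}
\left\{
\begin{aligned}
&d\big[X(t)-g(t,X^t)\big]=b(t,X^t,u(t))\,dt+\sigma(t,X^t,u(t))\,dW(t),&&t\in[0,T],\\
&X(t)=\phi(t),&&t\in[-\delta,0].
\end{aligned}
\right.
\end{equation}
Here $X^t(r)=X(t-r)$ for $r\in[0,\delta]$.

Because of the neutral term $g$, the state need not be a semimartingale, so Bismut's duality through It\^o's formula \cite{Bismut} is not available. For $g=0$, Hu and Peng \cite{HuPeng} obtained a maximum principle with an adjoint equation of Volterra type. Later work without a neutral term covers delays given by general measures \cite{GM}, Volterra equations with delay \cite{Hamaguchi}, and path-dependent evolution equations \cite{LSW,Cheng}. Wei treated a special neutral system in \cite{Wei2} and the system \eqref{state} in \cite[Theorem 5.3]{Wei}. We know of no other proof of the latter theorem.

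Wei's adjoint equation is a neutral backward stochastic functional equation of Volterra type (VNBSFE) for a pair $(Y(t),Z(t,s))$. The proof in \cite{Wei} solves a general nonlinear VNBSFE by a contraction in both unknowns, using Yong's theory of M-solutions \cite{Yong}. It then proves a stability lemma for NSFDEs, deduces that the state is differentiable in the control, and puts the variational equation in duality with the VNBSFE.

Two observations shorten this. First, the optimality condition involves $(Y,Z)$ only through the image $(P,Q)$ of $Y$ under the adjoint of integration. After conditioning, the VNBSFE becomes a linear equation for $Y$ alone, and a Neumann series solves it. Second, this solution can be paired with the difference of two nonlinear states. The first-order terms in the state then cancel exactly. A Lipschitz estimate controls what is left, so the state never has to be differentiated.

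Under Wei's assumptions (A1)--(A3), recalled below, we prove that $(P,Q)$ exists, is unique, and satisfies the maximum principle (Theorems \ref{wellposed} and \ref{mp}). Wei's inequality for the M-solution follows with no further assumption. The existence of a square-integrable M-solution is a separate matter. It is asserted under (A1)--(A3) in \cite{Wei}, but it can fail (Section \ref{example}). We prove it under a condition (A4), which holds whenever the existence theorem \cite[Theorem 4.3]{Wei} applies to the adjoint equation. Nonlinear VNBSFEs are not needed, and we do not treat them.

Several ingredients are borrowed. Expressing a difference of costs through the adjoint is the classical increment method of Rozonoer \cite{Rozonoer}. Backhoff and Silva \cite{BS} treat stochastic adjoint states as Lagrange multipliers and compute the adjoint of integration. L\"u and Zhang \cite{LZ} construct solutions of backward equations by the Riesz theorem. The conditioned form of a Volterra adjoint equation is used in \cite{Hamaguchi}. Non-adapted adjoints of path derivatives, and data that are only integrable in time, appear in \cite{LSW}. For equations without delay, the formulas for $(P,Q)$ in terms of $(Y,Z)$ are in \cite[Theorem 6.3]{Wei}. Our contribution is to combine these ideas in a direct proof for the neutral system.

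Section 2 fixes the setting. Section 3 introduces the adjoint equation and relates it to the VNBSFE, and Section 4 solves it. Section 5 proves the maximum principle, and Section 6 gives the example. For a given M-solution, Sections 3 and 5 alone prove Wei's inequality.

\section{Preliminaries}

\subsection{Notations}

A prime denotes transposition, $E_t=E[\,\cdot\,|\sF_t]$, and $\|\cdot\|_2$ is the norm of $L^2(\Omega)$. Processes are $\mathscr B\otimes\sF_T$-measurable and take values in a Euclidean space clear from the context. They are not assumed adapted unless we say so. Except for states, they are extended by zero outside $[0,T]$. Put $\one=1_{[0,T]}$ and
$$\pr{y}{x}=E\int_0^T\la y(t),x(t)\ra\,dt,\qquad N_t(y)=\Big\|\int_t^T|y(s)|\,ds\Big\|_2,\qquad x_*(t)=\sup_{s\le t}|x(s)|,$$
with $N_t=0$ for $t\ge T$. We use the following spaces.
\begin{itemize}
\item $\bL^2$ is the Hilbert space with inner product $\pr{\cdot}{\cdot}$ and norm $\|\cdot\|$. Its progressive elements form $\sL$.
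\item $\bL^{1,2}\supset\bL^2$ is the Banach space of processes with $N_0(y)<\infty$.
\item $\sS$ consists of the continuous adapted $x$ on $[0,T]$ with $x(0)=0$ and $\|x_*(T)\|_2<\infty$.
\item $\sM$ consists of the pairs $(Y,Z)$ such that $Y\in\sL$, $Z$ is square integrable on $[0,T]^2\times\Omega$ and zero elsewhere, $Z(t,\cdot)$ is adapted, and
\begin{equation}\label{M}
Y(t)=E[Y(t)]+\int_0^tZ(t,s)\,dW(s)\quad\text{for a.e. }t.
\end{equation}
\end{itemize}

For $y,\tilde y\in\bL^{1,2}$, write $y\sim\tilde y$ if $E_t[y(t)]=E_t[\tilde y(t)]$ for a.e.\ $t$. Equivalently, $\pr{y-\tilde y}{x}=0$ for all bounded progressive $x$. By dominated convergence this then holds for all $x\in\sS$.

For $(\alpha,\gamma)\in\sL$ put $I(\alpha,\gamma)(t)=\int_0^t\alpha\,ds+\int_0^t\gamma\,dW$. The Cauchy--Schwarz and Doob inequalities give
\begin{equation}\label{doob}
\|I(\alpha,\gamma)_*(t)\|_2\le c\,\|(\alpha,\gamma)1_{[0,t]}\|,\qquad c=\sqrt{T+4}.
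\end{equation}

\subsection{The Optimal Control Problem}

Let $U\subseteq\bR^m$ be nonempty and convex, and let $\cU$ be the set of $U$-valued elements of $\sL$. The coefficients $g(t,\psi)\in\bR^n$, $b(t,\psi,u)\in\bR^n$, $\sigma(t,\psi,u)\in\bR^{n\times d}$ and $l(t,\psi,u)\in\bR$ are defined for $\psi\in C([0,\delta];\bR^n)$ and $u\in\bR^m$. They may be random, and are progressive for fixed $(\psi,u)$. The initial path $\phi$ is continuous and $\sF_0$-measurable. A subscript $x$ denotes the derivative in $\psi$. We assume:

\medskip
(A1) $g,b,\sigma,l$ are continuously Fr\'echet differentiable in $(\psi,u)$, with uniformly bounded derivatives.

(A2) $b(\cdot,0,0)$, $\sigma(\cdot,0,0)$, $l(\cdot,0,0)$ belong to $\sL$; $g$ and $g_x$ are continuous in $t$; and the operator norm of $g_x$ is at most a constant $\kappa<1$.

\medskip
As in \cite{Wei}, it is part of the setting that each $u\in\cU$ has a unique continuous adapted state with $E\sup_t|X(t)|^2<\infty$. This comes from the standard Picard iteration \cite[Chapter 6]{Mao}, it being understood that $E\sup_t|g(t,0)|^2<\infty$.

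Fix a minimizer $\bar u\in\cU$ of $J$, with state $\bar X$. A bar denotes evaluation along this optimal pair, as in $\bar b_x(t)=b_x(t,\bar X^t,\bar u(t))$. We regard $\bar l_u$ as a column vector.

\section{Adjoint Equation}

The last assumption of \cite{Wei} concerns the path derivatives.

\medskip
(A3) There are probability measures $\lambda_A$ on $[0,\delta]$ and kernels $\bar A(t,r)$, for $A=G,B,\Sigma,L$, such that $\bar g_x(t),\bar b_x(t),\bar\sigma_x(t),\bar l_x(t)$ are respectively the maps
$$\psi\mapsto\int\bar A(t,r)\psi(r)\,\lambda_A(dr).$$

\medskip
Integrals in $r$ run over $[0,\delta]$. The kernels are measurable for the product of the progressive and Borel $\sigma$-fields, and vanish for $t>T$. They need not be bounded. For each vector $a$ we have, however,
\begin{equation}\label{tv}
\int|\bar A'(t,r)a|\,\lambda_A(dr)\le c_A|a|,\qquad c_G=\kappa,
\end{equation}
where $c_A$ is the bound on the corresponding derivative. Indeed, the left side is the norm of the functional $\psi\mapsto\la a,\int\bar A(t,r)\psi(r)\lambda_A(dr)\ra$ on $C([0,\delta];\bR^n)$. Define
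$$(Ax)(t)=\int\bar A(t,r)x(t-r)\,\lambda_A(dr),\qquad (A^*y)(t)=\int\bar A'(t+r,r)y(t+r)\,\lambda_A(dr).$$
For $x\in\sS$ we thus have $(Gx)(t)=\bar g_x(t)x^t$, and likewise for $B,\Sigma,L$. Substituting $t$ for $t+r$ and using \eqref{tv} and Fubini's theorem, we get
\begin{equation}\label{shift}
N_t(A^*y)\le c_AN_t(y),\qquad \pr{A^*y}{x}=\pr{y}{Ax},
\end{equation}
for $y\in\bL^{1,2}$ and for $x$ bounded or in $\sS$. We also need the adjoint of $I$.

\begin{lem}\label{PQ}
For each $y\in\bL^{1,2}$ there is a unique $(P,Q)\in\sL$, linear in $y$, such that
\begin{equation}\label{parts}
\pr{y}{I(\alpha,\gamma)}=\pr{P}{\alpha}+\pr{Q}{\gamma}\quad\text{for all }(\alpha,\gamma)\in\sL .
\end{equation}
It satisfies $\|(P,Q)1_{[t,T]}\|\le cN_t(y)$. If $(Y,Z)\in\sM$ and $y=Y$, then
\begin{equation}\label{PQYZ}
P(t)=E_t\int_t^TY(s)\,ds,\qquad Q(t)=E_t\int_t^TZ(s,t)\,ds.
\end{equation}
\end{lem}

\begin{proof}
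By \eqref{doob}, the left side of \eqref{parts} is at most $cN_0(y)\|(\alpha,\gamma)\|$, so the Riesz theorem gives $(P,Q)$. For the estimate take $(\alpha,\gamma)=(P,Q)1_{[t,T]}$, whose integral vanishes on $[0,t]$. Finally, \eqref{M} and It\^o's isometry give
$$\pr{Y}{I(\alpha,\gamma)}=E\int_0^T\!\!\int_0^s\big[\la Y(s),\alpha(t)\ra+\la Z(s,t),\gamma(t)\ra\big]\,dt\,ds .$$
Exchanging the two integrals gives \eqref{PQYZ}.
\end{proof}

We call $(P,Q)$ the \emph{pair of} $y$, and set
$$Ky=G^*y+B^*P+\Sigma^*Q,\qquad \ell=L^*\one .$$
Both belong to $\bL^{1,2}$ by \eqref{shift}.

\begin{defn}
An \emph{adjoint process} is a $y\in\bL^{1,2}$ such that $y\sim Ky+\ell$.
\end{defn}

By \eqref{shift}, every adjoint process satisfies
\begin{equation}\label{weak}
\pr{y}{x}=\pr{y}{Gx}+\pr{P}{Bx}+\pr{Q}{\Sigma x}+\pr{\one}{Lx}\quad\text{for all }x\in\sS .
\end{equation}
This identity is all that the proof of the maximum principle will use.

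Wei's adjoint equation is the linear VNBSFE
\begin{equation}\label{V}
Y(t)-E_t[(G^*Y)(t)]=\Xi(t)-\int_t^TZ(t,s)\,dW(s),
\end{equation}
where
\begin{align*}
\Xi(t)=\ell(t)+\int_t^TE_s\Big[&\int\bar B'(t+r,r)Y(s+r)\,\lambda_B(dr)\\
&+\int\bar\Sigma'(t+r,r)Z(s+r,t+r)\,\lambda_\Sigma(dr)\Big]\,ds .
\end{align*}
An \emph{M-solution} is a pair in $\sM$ that satisfies \eqref{V} for a.e.\ $t\in[0,T]$. This is the adapted M-solution of \cite{Wei}, whose terminal conditions amount to our extension by zero. Note that $\Xi$ uses $Z$ only where \eqref{M} determines it. Hence $\Xi$ is determined by $Y$.

\begin{prop}\label{cond}
Assume (A1)--(A3). If $(Y,Z)\in\sM$ and $(P,Q)$ is the pair of $Y$, then
\begin{equation}\label{Xi}
E_t[\Xi(t)]=E_t\big[(\ell+B^*P+\Sigma^*Q)(t)\big]\quad\text{for a.e. }t.
\end{equation}
In particular, if $(Y,Z)$ is an M-solution, then $Y$ is an adjoint process.
\end{prop}

\begin{proof}
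Substituting $(t,s)$ for $(t+r,s+r)$ and using \eqref{tv} shows that both integrands in $\Xi$ are absolutely integrable in $(t,s,r,\omega)$. Under $E_t$ we may therefore drop $E_s$ and integrate in $s$ first. The kernels are then applied to $\int_{t+r}^TY(s)\,ds$ and $\int_{t+r}^TZ(s,t+r)\,ds$. Since the kernels are $\sF_{t+r}$-measurable, conditioning on $\sF_{t+r}$ replaces these integrals by $P(t+r)$ and $Q(t+r)$, by \eqref{PQYZ}. This proves \eqref{Xi}. For the last claim, apply $E_t$ to \eqref{V}.
\end{proof}

\section{Well-posedness of the Adjoint Equation}

\begin{thm}\label{wellposed}
Assume (A1)--(A3). The series $y=\sum_{k\ge0}K^k\ell$ converges in $\bL^{1,2}$ to an adjoint process. Any two adjoint processes are equivalent under $\sim$ and have the same pair $(P,Q)$.
\end{thm}

\begin{proof}
Let $y\in\bL^{1,2}$ and $h>0$. Apply the Cauchy--Schwarz inequality on $[t,t+h]$ and on the rest of $[t,T]$. By Lemma \ref{PQ}, both $N_t(P)$ and $N_t(Q)$ are at most $c\sqrt h\,N_t(y)+c\sqrt T\,N_{t+h}(y)$. So \eqref{shift} gives, with $C=c(c_B+c_\Sigma)$,
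$$N_t(Ky)\le(\kappa+C\sqrt h)\,N_t(y)+C\sqrt T\,N_{t+h}(y).$$
In the equivalent norm $\sup_{t\in[0,T]}e^{\beta t}N_t(y)$, the operator $K$ therefore has norm at most
$$\kappa+C\sqrt h+C\sqrt T\,e^{-\beta h}.$$
This is less than $1$ if we take $h$ small and then $\beta$ large. Thus the series converges, and its sum satisfies $y=Ky+\ell$.

Next let $w\sim0$. The pair of $w$ is zero by \eqref{parts}. If $x$ is bounded and progressive, so is $Gx$, and hence $\pr{G^*w}{x}=\pr{w}{Gx}=0$. Thus $Kw\sim0$, which shows that $K$ preserves $\sim$. The difference $w$ of two adjoint processes satisfies $w\sim Kw$, hence $w\sim K^kw$ for all $k$. Since $K^kw\to0$, we get $w\sim0$, and the two pairs agree.
\end{proof}

The rest of this section is not needed for the maximum principle. It shows when the adjoint process comes from an M-solution. Consider the following condition.

\medskip
(A4) $\ell\in\bL^2$, and there is a finite measure $\varrho$ on $[0,\delta]$ such that, for $A=G,B,\Sigma$, a.e.\ $(t,\omega)$ and all bounded Borel $\psi$,
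$$\Big|\int\bar A'(t+r,r)\psi(r)\,\lambda_A(dr)\Big|^2\le\int|\psi|^2\,d\varrho .$$

\medskip
By truncation, the inequality extends to every $\psi$ for which the left integral converges absolutely.

\begin{rmk}
(A4) holds if the four kernels are bounded. It also holds if \eqref{V} meets the hypotheses of \cite[Theorem 4.3]{Wei}. Those hypotheses include $\ell\in\bL^2$, and one takes for $\varrho$ a multiple of the sum of the three measures in the Lipschitz conditions (H1), (H2) there.
\end{rmk}

\begin{cor}\label{Msol}
Under (A1)--(A3), equation \eqref{V} has at most one M-solution. If (A4) also holds, it has exactly one.
\end{cor}

\begin{proof}
By Proposition \ref{cond} and Theorem \ref{wellposed}, the adapted process $Y$ is unique. Then \eqref{M} determines $Z(t,s)$ for $s<t$, and \eqref{V} determines it for $s\ge t$.

Assume (A4), and let $y=Ky+\ell$ be as in Theorem \ref{wellposed}. Then $f=B^*P+\Sigma^*Q+\ell$ belongs to $\bL^2$, and $y=\sum_k(G^*)^kf$ by \eqref{shift}. Using \eqref{tv} at $r=0$ and (A4) for $r>0$, we have
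$$|(G^*w)(t)|\le\kappa|w(t)|+\Big(\int_{(0,\delta]}|w(t+r)|^2\varrho(dr)\Big)^{1/2}.$$
So on $\bL^2$ with the weight $e^{\beta t}$, the norm of $G^*$ is at most $\kappa+(\int_{(0,\delta]}e^{-\beta r}\varrho(dr))^{1/2}$. This is less than $1$ for large $\beta$. Hence $y\in\bL^2$, and $Y(t)=E_t[y(t)]$ defines an adjoint process in $\sL$.

Define $Z(t,s)$ for $s<t$ by \eqref{M}. This fixes $\Xi$, which belongs to $\bL^2$ by (A4). Define $Z(t,s)$ for $s\ge t$ by $\Xi(t)-E_t[\Xi(t)]=\int_t^TZ(t,s)\,dW(s)$. Martingale representation is a bounded linear map from $L^2(\Omega)$ to $\sL$, so $Z$ can be taken jointly measurable and is square integrable. Now \eqref{V} follows from \eqref{Xi} and $Y\sim KY+\ell$.
\end{proof}

\section{Maximum Principle}

\begin{thm}\label{mp}
Assume (A1)--(A3), and let $(\bar X,\bar u)$ be optimal. Let $(P,Q)$ be the pair of an adjoint process, which exists and is unique by Theorem \ref{wellposed}. Then, $dt\otimes d\bP$-a.e.,
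\begin{equation}\label{ineq}
\big\la\bar l_u(t)+\bar b_u'(t)P(t)+\bar\sigma_u'(t)Q(t),\,u-\bar u(t)\big\ra\ge0\quad\text{for all }u\in U.
\end{equation}
In particular, if $(Y,Z)$ is an M-solution of \eqref{V}, then a.e., for all $u\in U$,
$$\Big\la\bar l_u(t)+\bar b_u'(t)E_t\Big[\int_t^TY(s)\,ds\Big]+\bar\sigma_u'(t)E_t\Big[\int_t^TZ(s,t)\,ds\Big],\,u-\bar u(t)\Big\ra\ge0 .$$
\end{thm}

\begin{proof}
Let $y$ be an adjoint process, and put $D=\bar l_u+\bar b_u'P+\bar\sigma_u'Q\in\sL$. Fix $u\in\cU$ and set $v=u-\bar u$. For $\eps=1/k$, $k\ge1$, let $X_\eps$ be the state of $u_\eps=\bar u+\eps v\in\cU$, and let $x=X_\eps-\bar X\in\sS$. For $F=g,b,\sigma,l$ put
$$\Delta F(t)=F(t,X_\eps^t,u_\eps(t))-F(t,\bar X^t,\bar u(t)),\qquad R^F(t)=\Delta F(t)-\bar F_x(t)x^t-\eps F_u(t,\bar X^t,\bar u(t))v(t),$$
where $g_u=0$. Subtracting the two state equations gives
\begin{equation}\label{diff}
x=\Delta g+I(\Delta b,\Delta\sigma).
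\end{equation}

\textbf{Step 1: the cost difference.} Pair \eqref{diff} with $y$. By \eqref{parts},
$$\pr{y}{x}=\pr{y}{\Delta g}+\pr{P}{\Delta b}+\pr{Q}{\Delta\sigma}.$$
Comparing this with \eqref{weak}, we obtain
$$\pr{\one}{Lx}=\pr{y}{R^g}+\pr{P}{\eps\bar b_uv+R^b}+\pr{Q}{\eps\bar\sigma_uv+R^\sigma}.$$
Since $\Delta l=Lx+\eps\la\bar l_u,v\ra+R^l$, it follows that
\begin{equation}\label{incr}
J(u_\eps)-J(\bar u)=\eps\pr{D}{v}+\pr{y}{R^g}+\pr{P}{R^b}+\pr{Q}{R^\sigma}+\pr{\one}{R^l}.
\end{equation}

\textbf{Step 2: the remainders.} Below, $C$ denotes constants independent of $\eps$. Let $m(t)=\|x_*(t)\|_2$, which is finite. By \eqref{diff}, \eqref{doob}, (A1) and (A2),
$$m(t)\le\kappa\,m(t)+C\Big(\int_0^tm(s)^2\,ds+\eps^2\|v\|^2\Big)^{1/2}.$$
As $\kappa<1$, Gronwall's inequality shows that $\xi_\eps:=x_*(T)$ satisfies $\|\xi_\eps\|_2\le C\eps$. In particular $\sum_kE\xi_{1/k}^2<\infty$, so $\xi_\eps\to0$ a.s.

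Let $\theta_\eps(t)\ge0$ be the least number such that
$$|R^g(t)|\le\theta_\eps(t)\,\xi_\eps,\qquad |R^F(t)|\le\theta_\eps(t)\big(\xi_\eps+\eps|v(t)|\big)\quad(F=b,\sigma,l).$$
The processes $\theta_\eps$ are uniformly bounded because the derivatives are. They tend to zero a.e., by differentiability at $(\bar X^t,\bar u(t))$. By the Cauchy--Schwarz inequality, the sum of the last four terms of \eqref{incr} is bounded in absolute value by
$$N_0(\theta_\eps y)\,\|\xi_\eps\|_2+\big\|\theta_\eps(1+|P|+|Q|)\big\|\cdot\big\|\xi_\eps+\eps|v|\big\| .$$
In each product the second factor is $O(\eps)$, and the first tends to zero by dominated convergence. Since $J(u_\eps)\ge J(\bar u)$, dividing \eqref{incr} by $\eps$ and letting $\eps\to0$ gives $\pr{D}{u-\bar u}\ge0$.

\textbf{Step 3: the pointwise inequality.} Given $a\in U$, take $u=a$ on the progressive set $\{\la D,a-\bar u\ra<0\}$ and $u=\bar u$ elsewhere. Then $u\in\cU$, and Step 2 forces this set to be null. Letting $a$ run through a countable dense subset of $U$ proves \eqref{ineq}. The statement for an M-solution follows from Proposition \ref{cond} and \eqref{PQYZ}.
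\end{proof}

\section{An Example}\label{example}

We show that (A4) cannot be omitted from the existence statement of Corollary \ref{Msol}. Take $n=m=d=1$, $T=\delta=1$, $U=[0,1]$, $\phi=0$, $g=\sigma=0$, $b=u$, and
$$l(t,\psi,u)=\int_0^t(t-r)^{-1/2}\psi(r)\,dr .$$
Thus $X(t)=\int_0^tu(s)\,ds$, and the running cost is $\int_0^ts^{-1/2}X(s)\,ds$.

\begin{prop}
This problem satisfies (A1)--(A3) and has the optimal control $\bar u=0$, but \eqref{V} has no M-solution.
\end{prop}

\begin{proof}
The functional $l(t,\cdot,u)$ is linear with norm $2\sqrt t\le2$, so (A1) and (A2) hold. For (A3), take $\bar G=\bar B=\bar\Sigma=0$, Lebesgue measure for $\lambda_L$, and $\bar L(t,r)=(t-r)^{-1/2}1_{\{r<t\}}$ for $t\le1$. Since $J\ge0=J(0)$, the control $0$ is optimal. Here $K=0$ and
$$\ell(t)=\int_0^{1-t}t^{-1/2}\,dr=(1-t)\,t^{-1/2}.$$
By Proposition \ref{cond}, an M-solution would have $Y=\ell$. But $\ell$ is not square integrable.
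\end{proof}

\begin{rmk}
By \eqref{shift}, $\ell$ depends only on $\bar l_x$, so no other choice of kernel in (A3) helps. Theorem \ref{mp} still applies. The adjoint process is $y=\ell$, its pair is $P(t)=\int_t^1\ell(s)\,ds$ and $Q=0$, and \eqref{ineq} reads $P(t)u\ge0$ for $u\in[0,1]$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{BS} J.~Backhoff and F.~J.~Silva, \emph{Some sensitivity results in stochastic optimal control: a Lagrange multiplier point of view}, arXiv:1404.0586.

\bibitem{Bismut} J.-M.~Bismut, \emph{An introductory approach to duality in optimal stochastic control}, SIAM Rev., 20 (1978), pp.~62--78.

\bibitem{Cheng} G.~Cheng, \emph{Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions}, arXiv:2605.24650.

\bibitem{GM} G.~Guatteri and F.~Masiero, \emph{Stochastic maximum principle for problems with delay with dependence on the past through general measures}, Math. Control Relat. Fields, 11 (2021), pp.~829--855.

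\bibitem{Hamaguchi} Y.~Hamaguchi, \emph{On the maximum principle for optimal control problems of stochastic Volterra integral equations with delay}, arXiv:2109.06092.

\bibitem{HuPeng} Y.~Hu and S.~Peng, \emph{Maximum principle for optimal control of stochastic system of functional type}, Stochastic Anal. Appl., 14 (1996), pp.~283--301.

\bibitem{LSW} G.~Liu, J.~Song and M.~Wang, \emph{Anticipated backward stochastic evolution equations and maximum principle for path-dependent systems in infinite dimensions}, arXiv:2504.18798.

\bibitem{LZ} Q.~L\"u and X.~Zhang, \emph{Well-posedness of backward stochastic differential equations with general filtration}, arXiv:1010.0026.

\bibitem{Mao} X.~Mao, \emph{Stochastic Differential Equations and Applications}, 2nd ed., Horwood, Chichester, 2007.

\bibitem{Rozonoer} L.~I.~Rozonoer, \emph{L.~S.~Pontryagin's maximum principle in the theory of optimum systems}, Automat. Remote Control, 20 (1959).

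\bibitem{Wei} W.~Wei, \emph{Maximum principle for optimal control of neutral stochastic functional differential systems}, arXiv:1301.3086.

\bibitem{Wei2} W.~Wei, \emph{Neutral backward stochastic functional differential equations and their application}, arXiv:1301.3081.

\bibitem{Yong} J.~Yong, \emph{Well-posedness and regularity of backward stochastic Volterra integral equations}, Probab. Theory Related Fields, 142 (2008), pp.~21--77.

\end{thebibliography}

\end{document}
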